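# Range directions and the strong efficiency of projections in Data Envelopment Analysis with sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path-based Data Envelopment Analysis model may project a unit onto a weakly efficient point, in which case its score misses part of the inefficiency. We study how often this happens for units sampled from a convex technology within a box of input and output ranges. The density is comparable to the uniform one, and shadow prices are bounded below. Under range directions, which aim at the ideal point of the sample, the probability of slack tends to zero as the sample grows. If the ideal point of the population is bounded away from the technology, this holds with a finite-sample bound whose constants do not depend on the dimension. For independent variables, a convergent direction computed variable by variable removes the slacks only if its limit is a range direction.

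For concave production functions of $m$ positive inputs, with marginal products of order $1/m$, range directions need $e^{\Theta(m)}$ observations to find most units inefficient and project them without slack. Under the input-oriented radial, hyperbolic, and proportional models, the expected share of such units tends to zero as $m$ grows, uniformly in the sample size.

## 1. Introduction

Data Envelopment Analysis (DEA) compares a unit with the technology generated by a sample of observed units. A path-based model improves the unit along a prescribed curve and reads the score from the point where the curve leaves the technology. If this projection is not strongly efficient, some slack remains and the unit is rated too favourably.

Halická et al. (2024) placed the radial, hyperbolic, and directional models in one scheme and showed that none of the standard models excludes slack. Halická et al. (2025) described a narrow class of technologies and directions for which slack never occurs. These results concern all units of a given technology, and do not say what happens to a typical unit in a typical sample.

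An experiment in the first paper suggests that the models differ sharply in this respect. Among 30 firms, directions aimed at the ideal point gave 20 to 23 strongly efficient projections, against 12 or 13 for proportional directions. The authors ask whether this advantage extends beyond their data.

The question belongs to a long discussion of slacks and zero weights. Most contributions remove them by changing the model or the frontier (Olesen and Petersen, 1996; Portela and Thanassoulis, 2006). Another view treats slacks largely as a product of finite samples (Coelli et al., 2005). The classical statistical theory concerns scores in a fixed dimension (e.g., Kneip et al., 2008). We know of no published finite-sample theory for the strong efficiency of the projection on general convex technologies.

This paper gives such a theory under the sampling assumptions of Section 2.1. They allow several inputs and outputs and require neither smoothness nor curvature of the frontier. There are three conclusions.

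- **Range directions remove the slacks.** The probability of slack tends to zero for every interior unit. Suppose also that the ideal point is bounded away from the technology. With $d$ variables, it then suffices to multiply the sample size needed to detect the inefficiency by $(C\log d)^d$. The factor is $C^d$ if the number of outputs is bounded and every input combination in the box can produce a fixed fraction of each output range (Theorems 1 and 2).
- **They are essentially the only such directions** among convergent rules computed variable by variable, already for independent variables (Theorem 2).
- **For the classical models, more data do not help when inputs are many.** Consider the single-output technologies of Section 5. The least sample size at which range directions succeed is exponential in the number of inputs. The input-oriented radial, hyperbolic, and proportional models fail at every sample size (Theorems 3–5).

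The analysis uses a one-sided version of Tukey's depth. The link between depth and random convex hulls is known (Dyer et al., 1992; Hayakawa et al., 2023), but it only locates the frontier. To decide whether a projection is strongly efficient, one must also show that every variable matters there. We do this by comparing the depth before and after a variable is removed.

Section 2 sets up the model, and Section 3 develops the geometric tools. Section 4 contains the results for general technologies. Section 5 applies them to production functions with many inputs, and Section 6 closes with open questions. Longer proofs are collected in Appendix A.

## 2. Preliminaries

Vector inequalities are componentwise. We write $\mathbf 1$ for the vector of ones, $\mathbf e_k$ for the unit vectors, and $[x,y]=\{\zeta:x\le\zeta\le y\}$. The letters $c,C$ denote positive constants that may change from line to line.

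### 2.1. Technology set

There are $m$ inputs and $s$ outputs, and $d=m+s\ge2$. We reverse the sign of the inputs and map the population range of each variable onto $[0,1]$. A unit is then a point of $[0,1]^d$, and larger coordinates are better. This is only a change of coordinates; the analyst need not know the ranges.

The reference units $Z_1,\dots,Z_n$ are drawn independently from one distribution on a set $K$. Let $\mu$ be the uniform distribution on $K$, and fix $\gamma\in(0,1)$ and $\rho\ge1$. The following assumptions hold throughout.

**(D1)** $K$ contains $\mathbf e_1,\dots,\mathbf e_d$. It is the intersection of $[0,1]^d$ with a family, possibly empty, of half-spaces $\langle v,\zeta\rangle\le\beta$ whose normals satisfy $v_i\ge(\gamma/d)\sum_kv_k>0$ for all $i$.

**(D2)** The density of $Z_j$ with respect to $\mu$ lies between $1/\rho$ and $\rho$.

Thus every shadow price on the true frontier is at least a fraction $\gamma$ of the average one. The set $K$ is convex and contains $[0,\zeta]$ whenever it contains $\zeta$. Where stated, we also assume that the ideal point of the population is out of reach:

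**(D3)** $(1-\gamma)\mathbf 1\notin K$.

The variable returns to scale technology, and the technology that ignores variable $i$, are
$$T_n=\operatorname{conv}\{Z_1,\dots,Z_n\}-\mathbb R^d_+,\qquad T_n^i=T_n+\mathbb R\mathbf e_i .$$
A point of $T_n$ is *strongly efficient* if no other point of $T_n$ dominates it. Such a point is a convex combination of reference units. The *ideal point* $b$ of the sample has coordinates $b_k=\max_jZ_{jk}$.

### 2.2. Path-based models

In the scheme of Halická et al. (2024), the evaluated unit $z\in K$ moves along the path
$$\phi_k=z_k+(1-\psi^x(\theta))g_k\ \text{ (inputs)},\qquad \phi_k=z_k+(\psi^y(\theta)-1)g_k\ \text{ (outputs)} \tag{1}$$
as $\theta$ decreases from 1. Here $g\ge0$ is a non-zero direction. The functions $\psi^x,\psi^y$ are smooth and equal 1 at $\theta=1$. The first is concave and increasing, the second is convex and decreasing, and the path is unbounded. The *projection* is the last point of the path in the technology.

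The input-oriented radial model (BCC-I), the hyperbolic model (HDF), and the proportional directional model (DDF) take their directions from the unit's own data in the original coordinates.

The *range directions*, labelled (G2.0) in that paper, scale $b-z$ so that the path reaches $b$ at a fixed value $\theta_{\min}<1$. In the parameter $t=(1-\theta)/(1-\theta_{\min})$, the path becomes
$$\phi_k(t)=z_k+\tau_k(t)(b_k-z_k). \tag{2}$$
Each $\tau_k$ is an increasing bijection of $[0,1]$ with $1/L\le\tau_k'\le L$, where $L\ge1$ depends only on $\psi^x,\psi^y,\theta_{\min}$. The case $\tau_k(t)=t$ is the range directional model of Portela et al. (2004).

The unit $z$ is assessed together with the $n$ reference units. If $z\notin T_n$, it is strongly efficient in the enlarged sample. If $z\in T_n$, its inclusion changes neither $T_n$ nor $b$.

A fixed point lies on the boundary of $T_n$ with probability zero. Indeed, on the support $I$ of a supporting normal, it would be a convex combination of at most $|I|$ reference units. We may therefore identify inefficiency of $z$ with $z\in T_n$. The event of interest is
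$$\mathcal C_n(z)=\{z\text{ is inefficient and its projection is strongly efficient}\}.$$

### 2.3. Depth

The *depth* of $x\in\mathbb R^d$ is
$$D(x)=\min\bigl\{\mu\{\zeta:\langle w,\zeta-x\rangle\ge0\}:\ w\ge0,\ \langle w,\mathbf 1\rangle=1\bigr\}.$$
Let $D_i(x)\ge D(x)$ be the same minimum over those $w$ with $w_i=0$. Both functions are continuous and non-increasing, and $D$ vanishes at non-negative points outside $K$. For $x\in\operatorname{int}K$, put
$$J(x)=\max_{w\ge0}\Bigl\{\langle w,x\rangle-\log\int e^{\langle w,\zeta\rangle}d\mu\Bigr\}.$$

The next lemma adapts known facts to free disposal. For ordinary depth, see Hayakawa et al. (2023) for (b) and Pafis (2026) for (c).

**Lemma 1.**

(a) *The function $D^{1/d}$ is concave on $K$, and $D_i^{1/d}$ is concave on $\{D_i>0\}$.*

(b) *For every $x$,*
$$\mathbb P(x\in T_n)\le\rho nD(x),\qquad \mathbb P(x\notin T_n)\le2^{d+1}e^{-nD(x)/(2\rho)}.$$
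*The same holds for $T_n^i$ and $D_i$.*

(c) *For $x\in\operatorname{int}K$, one has $ce^{-J(x)}/d\le D(x)\le e^{-J(x)}$, with $c$ absolute.*

*Proof.* Part (a) follows from the Brunn–Minkowski inequality for parallel caps of $K$, since a minimum of concave functions is concave.

If $x\in T_n$, the half-space attaining $D(x)$ contains a reference unit. This gives the first bound in (b).

If $x\notin T_n$, let $y$ be the nearest point of $T_n$. Then $w=x-y\ge0$, and no reference unit satisfies $\langle w,Z_j-x\rangle\ge0$. The point $y$ is generated by at most $d+1$ units. Mark each unit independently with probability $1/2$. With conditional probability at least $2^{-d-1}$, the marked units alone produce the same $y$.

Given the marked units, each unmarked one falls in the half-space they determine with probability at least $D(x)/\rho$. Hence $2^{-d-1}\mathbb P(x\notin T_n)\le(1-D(x)/(2\rho))^n$. For $T_n^i$ the argument is the same, with $w_i=0$. Part (c) is proved in Appendix A. ∎

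## 3. Geometry of the sampled technology

We first express strong efficiency through membership in the sets $T_n$ and $T_n^i$.

**Lemma 2.** *Let a path start in $T_n$ and increase strictly in every coordinate. If one of its points $x$ lies outside $T_n$ but in every $T_n^i$, then the projection is strongly efficient.*

*Proof.* The projection $\hat z$ satisfies $\hat z<x$. Let $w\ge0$ be a supporting normal of $T_n$ at $\hat z$. If $w_i=0$, then $w$ also supports $T_n^i$, which contradicts $\langle w,x\rangle>\langle w,\hat z\rangle$. Hence $w>0$, and $\hat z$ is strongly efficient. ∎

The next lemma quantifies the benefit of ignoring a variable. What is given up in coordinate $i$ can be spent on moving all other coordinates towards the ideal point.

**Lemma 3.** *For $x\in[0,1]^d$ and $\beta=\gamma x_i/(4d)$,*
$$D_i\bigl(x+\beta(\mathbf 1-x)\bigr)\ge D(x)/4 .$$

*Proof.* Put $\eta=\gamma/(2d)$ and define
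$$\Phi_i(\zeta)=\zeta_i/2,\qquad \Phi_k(\zeta)=\zeta_k+\eta\zeta_i(1-\zeta_k)\quad(k\ne i).$$
By (D1), $\Phi$ maps $K$ into $K$. It is injective, and its Jacobian is $\frac12(1-\eta\zeta_i)^{d-1}\ge\frac14$.

Take a non-zero $w\ge0$ with $w_i=0$, and let $r(\zeta)=\langle w,\mathbf 1-\zeta\rangle$. The half-space
$$H=\{\zeta:\ r(\zeta)\le r(x)(1+\eta\zeta_i-\eta x_i)\}$$
has the non-negative normal $w+\eta r(x)\mathbf e_i$ and has $x$ on its boundary. Thus $\mu(H)\ge D(x)$. For $\zeta\in H\cap K$, the arithmetic–geometric mean inequality gives
$$r(\Phi(\zeta))=(1-\eta\zeta_i)r(\zeta)\le r(x)(1-\eta x_i/2)^2\le(1-\beta)r(x).$$
The last expression equals $r(x+\beta(\mathbf 1-x))$. So the cap with normal $w$ at that point contains $\Phi(H\cap K)$, whose measure is at least $D(x)/4$. ∎

The two bounds in Lemma 1(b) leave a gap of order $d$ in the sample size. At sample sizes $C^d$, removing one variable may change the depth by only a constant factor, so this gap must be closed.

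**Lemma 4.** *There are absolute constants $M,C$ such that, if $x\in\operatorname{int}K$ and $D_i(x)\ge MD(x)$ for all $i$, then*
$$\mathbb P(x\in T_n)\le C\rho nD(x)/d .$$

The last tool works in the opposite direction. A point with many poor coordinates may be easy to dominate, yet hard to obtain as a convex combination.

**Lemma 5.** *Let $x\le\bar x$ be points of $K$, and let $1/d\le\alpha\le1$. Suppose that a set $S$ of coordinates satisfies*
$$\bar x_k\le\tfrac12\ \ (k\in S),\qquad \bar x+\sum_{k\in S}(1-\bar x_k)\mathbf e_k\in K,\qquad \sum_{k\in S}\frac1{\bar x_k+\alpha}\ge50d. \tag{3}$$
*Then $\operatorname{conv}\{Z_1,\dots,Z_n\}$ meets $[x,\bar x]$ with probability at most $3\rho nD(x)e^{-\alpha d}$.*

Lemmas 4 and 5 are proved in Appendix A.

## 4. Strong efficiency of projections

### 4.1. Range directions

Call variable $k$ *pointed* if the face $K\cap\{\zeta_k=1\}$ has $(d-1)$-dimensional volume below $\gamma^d$. Let $p\le d$ be the number of pointed variables. If $K$ contains $[0,1]^m\times[0,\gamma]^s$, then no input is pointed and $p\le s$.

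**Theorem 1.** *Assume (D1)–(D3). Let $z\in K$ and $R=(nD(z))^{1/d}$. For every model with range directions,*
$$\mathbb P(\mathcal C_n(z))\ge1-C(1+p)\Bigl(1+\frac{cR}{d}\Bigr)^{-d/2},$$
*where $c,C$ depend only on $\gamma,\rho,L$.*

The proof is given in Appendix A.

*Remark 1.* By Lemma 1(b), at least $1/(2\rho D(z))$ observations are needed merely to find $z$ inefficient with probability $1/2$. For fixed $\eta>0$, Theorem 1 gives $\mathbb P(\mathcal C_n(z))\ge1-\eta$ as soon as
$$n\ge\bigl(C_\eta\log(2+p)\bigr)^d/D(z).$$
The theorem uses the ideal point of the same sample that generates $T_n$, as is done in practice.

### 4.2. Consistency and uniqueness

Call a direction rule *variable-wise* if $g_k$ depends only on $z$ and on $Z_{1k},\dots,Z_{nk}$. All directions considered by Halická et al. (2024) are of this kind, including those built from sample ranges, means, and standard deviations.

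**Theorem 2.** *Fix a population satisfying (D1)–(D2) and a unit $z\in\operatorname{int}K$, and let $n\to\infty$.*

(a) *With range directions, $\mathbb P(\mathcal C_n(z))\to1$.*

(b) *Let $K=[0,1]^d$, with independent variables. Suppose that a variable-wise direction converges in probability to a non-random direction whose path is unbounded. If $\mathbb P(\mathcal C_n(z))\to1$, then the limiting path passes through the ideal point $\mathbf 1$.*

*Proof.* (a) If $\mathbf 1\notin K$, then (D3) holds after $\gamma$ is decreased, and Theorem 1 applies.

Otherwise $K=[0,1]^d$. Put $\delta=n^{-1/(d-1/2)}$ and $a=\min_k(1-z_k)/L$. Since $n\delta^d\to0$ and $n\delta^{d-1}\to\infty$, the following hold with probability tending to one:

- $z\in\operatorname{int}T_n$;
- every reference unit has $\sum_k(1-Z_{jk})>(L+1)d\delta$;
- for each $i$, some unit has $Z_{jk}\ge1-a\delta$ for all $k\ne i$.

Then $a\delta\le1-\phi_k(1-\delta)\le(L+1)\delta$ for all $k$. Lemma 2 applies to $\phi(1-\delta)$.

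(b) Suppose that the limiting path misses $\mathbf 1$. Then there are $\theta'<1$, $\eta>0$, and coordinates $k\ne i$ such that $\phi_k>1$ and $\phi_i<1-\eta$ at $\theta'$. With probability tending to one, the sample path satisfies the same inequalities and $z\in T_n$.

Consider the event that $z\in T_n^i$ and that the sample path has $\phi_k>1$ at $\theta'$. It does not involve variable $i$. On this event, solve the model without variable $i$. Its optimal value exceeds $\theta'$. Choose an optimal convex combination of at most $d$ units, using only the other variables.

By independence, all these units have $Z_{ji}\ge1-\eta$ with conditional probability at least $(\eta/\rho)^d$. When the sample path also has $\phi_i<1-\eta$ at $\theta'$, this combination is feasible, hence optimal, in the full model. It has positive slack in variable $i$. Therefore $\limsup\mathbb P(\mathcal C_n(z))\le1-(\eta/\rho)^d$. ∎

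*Remark 2.* A path (1) through $\mathbf 1$ has a range direction of the population, with a value $\theta_{\min}$ that may depend on $z$. A variable-wise rule has the same limit on all populations with the same marginal distributions. The restriction in (b) thus carries over to those populations.

### 4.3. Directions fixed in advance

**Theorem 3.** *Assume (D1)–(D2). Let the path from $z$ not depend on the reference units, and let $\bar x$ be its last point in $K$. If (3) holds for some $S$ and some $\alpha\in[1/d,1]$, then*
$$\sup_n\mathbb P(\mathcal C_n(z))\le19\rho^2d\,e^{-\alpha d}.$$

*Proof.* If $nD(z)\le6\rho d$, put $x=z$. Otherwise, since $D(\bar x)=0$, we can choose $x$ on the path with $nD(x)=6\rho d$. In that case Lemma 1(b) gives $\mathbb P(x\notin T_n)\le e^{-d}$.

In either case, outside an event of probability at most $e^{-d}$, the projection of an inefficient $z$ lies in $[x,\bar x]$. If it is strongly efficient, it also lies in the convex hull of the sample. Lemma 5 bounds the probability of this by $18\rho^2de^{-\alpha d}$. ∎

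## 5. Production functions with many inputs

In the original coordinates, let the inputs range over $[a_0,a_1]^m$ with $0<a_0<a_1$. Let a single output lie between 0 and the value of a differentiable concave function $f$ with
$$c_1\le f\le c_2,\qquad c_1/m\le\partial_kf\le c_2/m\quad(k=1,\dots,m). \tag{4}$$
Assume (D2). The positive constants $a_0,a_1,c_1,c_2,\rho$, the functions $\psi^x,\psi^y$, and $\theta_{\min}$ are fixed as $m$ varies.

A common simulation design is an example. The inputs are independent and uniform, $f$ is their geometric mean, and the output is $f$ times $e^{-U}$ for an independent standard exponential $U$.

In our coordinates, $K=\{\zeta\in[0,1]^d:\zeta_d\le F(\zeta')\}$, where $\zeta'$ is the input part. The function $F$ is concave, with $c\le F\le F(0)=1$ and $c/m\le-\partial_kF\le C/m$. Hence (D1) and (D3) hold, and $p\le1$, with a $\gamma$ independent of $m$.

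Now draw $z$ from the population, independently of the reference units, and put
$$\iota_n=\mathbb P(z\in T_n),\qquad \pi_n=\mathbb P(\mathcal C_n(z)).$$
Among $n+1$ sampled units, $\iota_n$ is the expected share found inefficient, and $\iota_n-\pi_n$ is the expected share left with slack.

### 5.1. Range directions

Let $\Lambda(u)=\sup_{w\in\mathbb R}\{wu-\log\int_0^1e^{wt}dt\}$, and define
$$\kappa_0=\int_{1/2}^1\Lambda(u)\,du,\qquad \kappa_1=\min_{0\le\tau<1}\frac1{1-\tau}\int_\tau^1\Lambda(u)\,du .$$
The function $\Lambda$ is convex and positive except at $1/2$, so $\kappa_1>\kappa_0$. Numerically, $e^{\kappa_0}\approx1.46$ and $e^{\kappa_1}\approx1.73$.

**Theorem 4.** *In the setting (4), use range directions and fix $\varepsilon,\eta>0$. Limits are taken as $m\to\infty$.*

(a) *If $n\le e^{(\kappa_0-\varepsilon)m}$, then $\iota_n\to0$. If $n\ge e^{(\kappa_0+\varepsilon)m}$, then $\liminf\iota_n>0$.*

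(b) *If $n\le e^{(\kappa_1-\varepsilon)m}$, then $\pi_n\to0$.*

(c) *There is $C_\eta$, independent of $m$, such that $\pi_n\ge1-\eta$ whenever $n\ge C_\eta^m$.*

Part (a) does not depend on the model. It is a one-sided form of the threshold of Dyer et al. (1992), whose constant for the cube is $2\kappa_0$.

*Remark 3.* The share of units without slack is not monotone in $n$. It starts near one, because almost all units appear efficient. Between the two thresholds a positive share is inefficient, and almost all of those units have slack. At a larger exponential sample size the share returns to near one. Parts (a) and (b) also show that an exponential factor in Remark 1 is unavoidable.

### 5.2. Standard directions

For fixed $B\ge1$, call a direction *balanced* if its input components lie in $[1/B,B]$ and its output component lies in $[0,B]$. The directions of BCC-I, HDF, and DDF are balanced for a suitable $B$.

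**Theorem 5.** *In the setting (4), let $m\to\infty$.*

(a) *If the direction is balanced and depends only on $z$, then $\sup_n\pi_n\to0$.*

(b) *Uniformly over $n\le\exp(e^{\sqrt m})$, the probability that $z$ is inefficient and that some balanced direction gives a strongly efficient projection tends to zero.*

Theorems 4 and 5 are proved in Appendix A, and Table 1 summarises them.

*Remark 4.* Part (b) allows the direction to be chosen after the data are seen. It covers sample ranges, means, and standard deviations. By Hoeffding's inequality these are balanced with probability tending to one when $n\ge m$, and smaller $n$ falls under Theorem 4(a). The output-oriented radial model is not covered.

| Sample size | Range directions | BCC-I, HDF, DDF |
|---|---|---|
| $n\le e^{(\kappa_0-\varepsilon)m}$ | $\iota_n\to0$ | $\iota_n\to0$ |
| $e^{(\kappa_0+\varepsilon)m}\le n\le e^{(\kappa_1-\varepsilon)m}$ | $\liminf\iota_n>0,\ \pi_n\to0$ | $\liminf\iota_n>0,\ \pi_n\to0$ |
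| $n\ge C_\eta^m$ | $\pi_n\ge1-\eta$ | $\iota_n\ge1-\eta,\ \pi_n\to0$ |

*Table 1. Expected shares in the setting (4) as $m\to\infty$.*

## 6. Conclusions

Under the sampling assumptions used here, the advantage of range directions observed by Halická et al. (2024) is a general property of large samples. A path towards the ideal point stays within the observed ranges until it meets the frontier. With many inputs, a balanced path is stopped almost at once by the input on which the unit already performs best. Its worst inputs then retain slack.

The constants have not been optimised, and the limits in Section 5 give no numerical prediction for a data set with four variables. Three questions remain open.

- Theorem 4 identifies the order of $\log n$ needed to remove slacks. What is the exact constant for a given production function?
- The factor $1+p$ in Theorem 1 comes only from estimating the ideal point. Can it be removed?
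- What replaces the ideal point when the data do not fill the technology within a box, for example when all inputs grow with firm size?

## Appendix A. Proofs of selected results

Linear images of log-concave random vectors are log-concave. We use three further facts about a log-concave vector $Y\in\mathbb R^q$ with mean zero and identity covariance. Their constants are absolute.

- **(L1)** The density of $Y$ is at most $C^q$. This is the slicing theorem of Klartag and Lehec (2025), in its equivalent form for log-concave densities (for the equivalence, see Brazitikos et al., 2014).
- **(L2)** $\mathbb P(|Y|\ge Cr)\le e^{-r}$ for $r\ge\sqrt q$ (Paouris, 2006).
- **(L3)** If $q\le2$, the density is at least $c$ on the centred ball of radius $c$ (Lovász and Vempala, 2007).

### Proof of Lemma 1(c)

The upper bound is Chernoff's inequality. For the lower bound, let $w$ attain $J=J(x)$, and put
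$$E(\zeta)=\langle w,x-\zeta\rangle,\qquad d\nu=e^{J-E}d\mu .$$
Then $\nu$ is a log-concave probability measure. By optimality of $w$, its mean $\tilde x$ satisfies $\tilde x\ge x$, with equality wherever $w_k>0$. So $E$ has mean zero under $\nu$. Let $\sigma$ be its standard deviation.

For any non-zero $u\ge0$, fact (L3), applied to a two-dimensional marginal, gives
$$\nu\{|E|\le1,\ \langle u,\zeta-\tilde x\rangle\ge0\}\ge c/(1+\sigma).$$
Also, the density of $E$ under $\nu$ is at most $C/\sigma$, so $\mu\{E\le r\}\le e^{r-J}\min(1,C/\sigma)$. These two estimates yield
$$e^{-J}\le C(1+\sigma)D(x),\qquad \mu\{E\le r\}\le Ce^rD(x)\quad(r\in\mathbb R). \tag{A.1}$$

Since $(x+K)/2\subset K$, a change of variables gives $\int e^{E/2}d\nu\le2^d$. By (L3), $\nu\{E\ge c\sigma\}\ge c$. Hence $\sigma\le Cd$, and (A.1) proves the claim. ∎

### Proof of Lemma 4

Keep the preceding notation, and put $\omega=\rho nD(x)$ and $E_j=E(Z_j)$. We may assume $\omega\le d$. The proof rounds the weights of a convex combination at random, as in Maurey's empirical method (Pisier, 1981), and counts the possible outcomes.

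*Step 1: the tilted measure.* The cap at $x$ with normal $w-w_k\mathbf e_k$ is contained in $\{E\le w_kx_k\}$. If this normal is zero, the latter set contains $K$. In both cases (A.1) gives $D_k(x)\le Ce^{w_kx_k}D(x)$. For $M$ large it follows that $w_kx_k\ge1$ for all $k$. In particular, $\tilde x=x$.

Under $\nu$, given the other coordinates, $w_k\zeta_k$ has density proportional to $e^t$ on an interval $[0,\ell]$. By (L3), $\nu\{\ell\ge1\}\ge\nu\{\zeta_k\ge x_k\}\ge c$. Consequently
$$\operatorname{Var}_\nu\langle u,\zeta\rangle\ge cu_k^2/w_k^2\qquad\text{for all }u\in\mathbb R^d.$$
Let $\Sigma$ be the covariance matrix of $\nu$, and write $\|y\|=|\Sigma^{-1/2}y|$. We obtain $\sigma\ge c$ and $\|\mathbf e_k\|\le Cw_k$. By (A.1), the density of $Z_j$ with respect to $\nu$ is at most
$$(C\omega\sigma/n)\,e^{E}. \tag{A.2}$$

*Step 2: a likely event.* Let $\varepsilon\le1/4$ be an absolute constant, to be chosen at the end. Consider the conditions
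$$\|Z_j-x\|\le C(\sqrt d+|E_j|)\ \text{ for all }j,\qquad \sum_{j:E_j\le1}(1+|E_j|)^2\le\varepsilon^2d. \tag{A.3}$$
Split the units according to the integer part $r$ of $|E_j|$. By (A.2) and (L2), the first condition fails with probability at most
$$C\omega\sigma\sum_{r\ge0}e^{r}e^{-\sqrt d-2r}\le C\omega/d.$$
By (A.1), the sum in the second condition has expectation at most $C\omega$. That condition therefore fails with probability at most $C\omega/(\varepsilon^2d)$.

*Step 3: rounding.* Suppose that (A.3) holds and $x\in T_n$. After rescaling, there are weights $\lambda_j\ge0$ with
$$y:=\sum_j\lambda_j(Z_j-x)\ge0,\qquad \sum_j\lambda_j(1+|E_j|)=d .$$
Then $\sum_j\lambda_jE_j=-\langle w,y\rangle\le0$, and $\langle w,y\rangle\le d$. The first inequality shows that the terms with $E_j\le1$ contribute at least $d/3$ to $\sum_j\lambda_j(1+|E_j|)$. By Cauchy–Schwarz and (A.3), their weights have Euclidean norm at least $\sqrt d/(3\varepsilon)$. There are at most $\varepsilon^2d$ of these terms, and all have $|E_j|\le\sqrt d$.

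Put $N_j=0$ when $|E_j|>\sqrt d$. By (A.3), this changes the weighted sum by at most $Cd$ in the norm $\|\cdot\|$. Round every other $\lambda_j$ to a neighbouring integer $N_j$, and every $w_ky_k$ to a neighbouring integer $N_k'$, independently and without bias.

Since $\operatorname{Var}N_j\le\lambda_j$, the mean squared error of this rounding is at most $Cd^2$. Markov's inequality shows that some outcome satisfies
$$\sum_jN_j(1+|E_j|)+\sum_kN'_k\le6d,\qquad \Bigl\|\sum_jN_j(Z_j-x)-\sum_k\frac{N'_k}{w_k}\mathbf e_k\Bigr\|\le Cd. \tag{A.4}$$
Every outcome satisfies $|N|\ge\sqrt d/(3\varepsilon)-\varepsilon\sqrt d\ge\sqrt d/(4\varepsilon)$.

*Step 4: counting.* There are at most $C^d$ choices of $N'$ and of the ordered list of non-zero weights. Fix one, with $r$ weights, where $1\le r\le6d$. The corresponding units can be chosen in at most $n^r/r!$ ways; label them $1,\dots,r$.

Suppose first that they are independent with law $\nu$. In a suitable orthonormal basis, $\Sigma^{-1/2}(Z_j-x)=(E_j/\sigma,Y_j)$ with $Y_j\in\mathbb R^{d-1}$. The vector
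$$\Bigl(E_1/\sigma,\dots,E_r/\sigma,\ \sum_jN_jY_j/|N|\Bigr)$$
is log-concave with mean zero and identity covariance. By (L1), its density is at most $C^d$.

Condition (A.4) confines this vector to the product of an $\ell_1$-ball of radius $6d/\sigma$ and a Euclidean ball of radius $C\varepsilon\sqrt d$. The volume of this product is at most
$$\frac{(12d/\sigma)^r}{r!}\,(C\varepsilon)^{d-1}.$$
By (A.2), returning to the true law multiplies the probability by at most $(C\omega\sigma/n)^re^{6d}$. The powers of $\sigma$ and $n$ cancel.

Since $\omega^r/r!\le\omega e^d$ and $(12d)^r/r!\le e^{12d}$, the total probability of (A.4) is at most $\omega C^d\varepsilon^{d-1}$. Here $C$ does not depend on $\varepsilon$. A small absolute $\varepsilon$ makes this at most $\omega/d$ for all $d\ge2$. Together with Step 2, this proves the lemma. ∎

### Proof of Lemma 5

If $D(x)=0$, Lemma 1(b) suffices. Otherwise, let $w$ attain $D(x)$. The function $r\mapsto\mu\{\langle w,x-\zeta\rangle\le r\}$ is log-concave. Let $v\ge0$ be a supergradient of its logarithm at 0, and put $E(\zeta)=v\langle w,x-\zeta\rangle$. Then
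$$\mu\{E\le r\}\le D(x)e^r\qquad(r\in\mathbb R).$$

Write $A=\alpha d\ge1$ and $\ell_k=2(\bar x_k+\alpha)$. Define $h_k(\zeta)=x_k$ for $k\notin S$, and
$$h_k(\zeta)=x_k+\int_0^{\zeta_k}\frac{(1-u/\ell_k)_+}{\ell_k}\,du\qquad(k\in S).$$
The integral is at most $1/2$, so $h(\zeta)\in K$ by (3). Also $h(\zeta)\ge x$.

For $r\ge0$, the map $\zeta\mapsto(\zeta+\alpha h(\zeta))/(1+\alpha)$ therefore sends $K\cap\{E\le r\}$ injectively into itself. Its Jacobian is at least $e^{G(\zeta)-A}$, where $G$ is the affine function
$$G(\zeta)=\frac\alpha2\sum_{k\in S}\frac{1-\zeta_k/\ell_k}{\ell_k}.$$
It follows that
$$\mu\{E\le r,\ G\ge u\}\le D(x)e^{r+A-u}\qquad(r\ge0).$$

Split the set $H=\{G>2E+4A+2\}$ according to $E<-A$, $-A\le E\le0$, and $r-1<E\le r$ for $r=1,2,\dots$ This gives
$$\mu(H)\le D(x)\Bigl(e^{-A}+e^{-A-2}+\sum_{r\ge1}e^{-r-3A}\Bigr)\le3D(x)e^{-A}.$$

On $[x,\bar x]$ we have $E\le0$ and, by (3), $G\ge50A/8>4A+2$. Thus $[x,\bar x]\subset H$. The complement of $H$ is convex, so the convex hull of the sample can meet $H$ only if a reference unit lies in $H$. ∎

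### Proof of Theorem 1

Put
$$\alpha=\frac{\gamma^2}{64dL^4},\qquad q=(1+\alpha R/4)^{1/2},\qquad Q=q^d .$$
We show that the failure probability is at most $C(1+p)/Q$. We may assume that $Q$ exceeds any given constant depending on $\gamma,\rho,L$. Since $Q\le e^R$, the same is true of $R$. In particular,
$$q\le1+\alpha R/8\le\gamma R/2 .$$

*Step 1: the ideal point.* We construct non-random vectors $b^-,b^+$ with
$$z_k<b_k^-,\qquad 1-\gamma/2\le b_k^-\le b_k^+\le1,\qquad b_k^+-b_k^-\le\alpha(1-z_k), \tag{A.5}$$
such that $b^-\le b\le b^+$ except with probability $C(1+p)/Q$.

If $k$ is not pointed, take $b_k^+=1$ and $b_k^-=1-\alpha(1-z_k)$. The marginal density of $\mu$ is non-increasing, so $D(z)\le1-z_k$. Hence
$$n\mu\{\zeta_k\ge b_k^-\}\ge n\alpha(1-z_k)\gamma^d\ge\alpha(\gamma R)^d\ge\alpha2^dQ.$$
The total failure probability for these coordinates is at most $d\exp(-\alpha2^dQ/\rho)\le C/Q$.

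If $k$ is pointed, consider $H(u)=(n\mu\{\zeta_k\ge u\})^{1/d}$. It is continuous, decreasing, and concave on $[0,1]$, with $H(z_k)\ge R$ and $H(1)=0$. Define $b_k^\pm$ by $H(b_k^-)=q$ and $H(b_k^+)=1/q$. Concavity gives
$$1-b_k^-\le\frac qR,\qquad b_k^+-b_k^-\le\frac{q-1/q}{R-q}\,(1-z_k).$$
Since $q-1/q\le q^2-1=\alpha R/4$, condition (A.5) holds. The failure probability for this coordinate is at most $e^{-Q/\rho}+\rho/Q$.

*Step 2: a test point.* Let $x(t)$ be the path (2) with $b^-$ in place of $b$. At $t=1-\gamma/(2L)$, all its coordinates are at least $1-\gamma$, so its depth is zero by (D3). On the other hand, $nD(z)=R^d\ge2^dQ$. Hence there is a $t$ with
$$0<t<1-\gamma/(2L),\qquad nD(x(t))=d/Q .$$

Write $x=x(t)$. This point is positive and has positive depth, so $x\in\operatorname{int}K$. For every $k$,
$$x_k\ge\frac t{2L},\qquad x_k-z_k\le Lt(1-z_k),\qquad 1-x_k\ge\frac{\gamma(1-z_k)}{2L^2}. \tag{A.6}$$
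On the event of Step 1, the actual path satisfies
$$x\le\phi(t)\le y:=x+\alpha Lt(\mathbf 1-z). \tag{A.7}$$

*Step 3: removing a variable.* Fix $i$. Let $\beta=\gamma x_i/(4d)$ and
$$x'=x+\beta(\mathbf 1-x),\qquad x''=(1-\alpha)x'+\alpha z .$$
By (A.6) and the choice of $\alpha$,
$$x_k''-x_k\ge t(1-z_k)\Bigl(\frac{\gamma^2}{32dL^3}-\alpha L\Bigr)=\alpha Lt(1-z_k).$$
Thus $x''\ge y$.

Put $a=(1-\alpha)(d/(4Q))^{1/d}\le4$. Lemmas 3 and 1(a) give
$$(nD_i(x''))^{1/d}\ge a+\alpha R\ge aq^2 .$$
Since $(1-\alpha)^d\ge1/2$, we conclude that
$$nD_i(x)\ge nD_i(y)\ge dQ/8\qquad\text{for all }i. \tag{A.8}$$

*Step 4: conclusion.* By (A.8), $D_i(x)/D(x)\ge Q^2/8\ge M$. Lemma 4 gives $\mathbb P(x\in T_n)\le C/Q$.

By Lemma 1(b), the probability that $z\notin T_n$, or that $y\notin T_n^i$ for some $i$, is at most
$$(d+1)2^{d+1}e^{-dQ/(16\rho)}\le C/Q.$$
Outside all these exceptional events, (A.7) shows that $\phi(t)$ lies outside $T_n$ and in every $T_n^i$. Since $b>z$, Lemma 2 applies. ∎

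### Proof of Theorem 4

We have $[0,1]^m\times[0,c]\subset K\subset[0,1]^d$. In particular, the population density is bounded by a constant independent of $m$. Events of vanishing probability for a uniform point of the cube therefore have vanishing probability for $z$.

(a) Let $D'$ be the depth for the cube $[0,1]^m$. Then $D(z)\le CD'(z')$. If $z_d\le c/2$, we also have $D(z)\ge(c/2)D'(z')$, and this event has probability bounded away from zero. By Lemma 1(c) and the law of large numbers,
$$-\log D'(z')=\sum_{k\le m}\Lambda(\max\{z_k,\tfrac12\})+O(\log m)=(\kappa_0+o(1))m$$
in probability. Both claims follow from Lemma 1(b).

(b) By (a), we may assume $n\ge e^{\kappa_0m/2}$. Let $\Lambda_A$ be the supremum defining $\Lambda$, restricted to $|w|\le A$. The functions
$$\tau\mapsto\int_0^1\Lambda_A\bigl(u+\tau(1-u)\bigr)du$$
are continuous on $[0,1]$ and increase with $A$ to a limit of at least $\kappa_1$. By compactness, we can fix $A$ so that this function exceeds $\kappa_1-\varepsilon/4$ everywhere.

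Put $\delta=\varepsilon/(8A)$ and take a grid in $[0,1]$ of spacing at most $\delta$. For each grid value $\tau$, let $y=z'+\tau(\mathbf 1-z')$. With probability tending to one, all these points satisfy $\sum_k\Lambda_A(y_k)\ge(\kappa_1-\varepsilon/2)m$, and $b_k\ge1-\delta$ for all inputs.

The inputs share one function $\tau_k$ in (2). The input part of the projection is therefore within $2\delta$, in every coordinate, of one such $y$. Let $w_k$ attain $\Lambda_A(y_k)$. The projection lies in the half-space
$$\{\langle w,\zeta'-y\rangle\ge-2A\delta m\},$$
which has probability at most $Ce^{-(\kappa_1-3\varepsilon/4)m}$ by Chernoff's inequality.

With probability tending to one, none of these finitely many half-spaces contains a reference unit. The projection is then outside the convex hull of the sample.

(c) Let $\Delta=F(z')-z_d$. The slope bounds give $[z,z+c\Delta(\mathbf 1-z)]\subset K$, and this box lies in every cap defining $D(z)$. Therefore
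$$D(z)^{1/d}\ge c\Delta\prod_k(1-z_k)^{1/d}.$$
We have $\mathbb P(\Delta\le u)\le Cu$ and $\mathbb E[-d^{-1}\sum_k\log(1-z_k)]\le C$. Hence $D(z)^{1/d}\ge c_\eta$ with probability at least $1-\eta/2$. Now apply Theorem 1, using $p\le1$, $n^{1/d}\ge C_\eta^{1/2}$, and $(1+cR/d)^{d/2}\ge1+cR/2$. ∎

### Proof of Theorem 5

Write $l=\log m$. Put $\alpha=l^{-2}$ and $S=\{k\le m:z_k\le1/l\}$, and let $\delta=C_0l/m$ for a large constant $C_0$. With probability tending to one, $z$ satisfies
$$\max_{k\le m}z_k\ge1-l/m,\qquad F(z')-z_d\ge l^{-1/2},\qquad |S|\le2m/l,$$
$$\sum_{k\in S}\frac1{z_k+2\alpha}\ge50d,\qquad \sum_{k\le m}\min\Bigl\{1,\frac\delta{1-z_k}\Bigr\}\le l^3 .$$
The first three conditions are immediate. For uniform inputs, the fourth sum has mean $m\log(1+l/2)$ and variance $O(ml^2)$. The fifth has mean $O(l^2)$.

Fix such a $z$, and let $m$ be large. The second, third, and fourth conditions, with the slope bounds, imply (3) for every $\bar x\in[z,z+2\delta\mathbf 1]\cap[0,1]^d$.

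By the first condition, a balanced path stays in the cube only while $1-\psi^x(\theta)\le Bl/m$. This forces $1-\theta=O(l/m)$. For suitable $C_0$, the part of the path in the cube thus lies in $[z,z+\delta\mathbf 1]$. Theorem 3 now proves (a).

For (b), we cover the possible projections by boxes. Except with probability $C/m$, all inputs satisfy $b_k\le1-1/(nm^2)$. Let $H=\{k\le m:1-z_k<2\delta\}$, so that $|H|\le2l^3$.

For $k\notin H$, use the side $[z_k,z_k+\delta]$. For $k\in H$, use any of the sides
$$2^{-r-1}(1-z_k)\le1-\zeta_k\le2^{-r}(1-z_k),\qquad r=0,1,\dots,\lfloor\log_2(nm^2)\rfloor.$$
This gives at most $\exp(C\sqrt m\,l^3)$ boxes $[x,\bar x]$. We claim that each satisfies
$$D(x)\le e^{Cl^4}D(\bar x). \tag{A.9}$$

For the inputs, put $a_k=(1-\bar x_k)/(1-x_k)$. Then $a_k\ge1/2$ and $\sum_k(1-a_k)\le l^3$. Let $\Phi$ multiply each input gap $1-\zeta_k$ by $a_k$, and the output by $1-Cl^3/m$. For a suitable $C$, the bounds on $F$ give $\Phi(K)\subset K$. The map is affine with a positive diagonal matrix, so
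$$D(\Phi(x))\ge\det\Phi\cdot D(x)\ge e^{-Cl^3}D(x).$$

The point $\bar x$ lies on the vertical segment from $\Phi(x)$ to the true frontier, at a fraction at most $Cl^{7/2}/m$ of its length. Lemma 1(a) now gives (A.9).

If $nD(\bar x)\ge6\rho d$, Lemma 1(b) places the whole box in the interior of $T_n$, except with probability $e^{-d}$. Otherwise, by (A.9) and Lemma 5, the box meets the convex hull of the sample with probability at most $Cd\exp(Cl^4-d/l^2)$. The sum of these probabilities over all boxes tends to zero. Hence, with probability tending to one, no box contains a strongly efficient point. ∎
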